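\documentclass[12pt]{amsart}

\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Tcal}{\mathcal{T}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[A telescoping proof of the law of large numbers]{A telescoping proof of the law of large numbers \\ for discrete generalized quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A_1,A_2,\ldots$ be i.i.d.\ random operators on a Schatten class $\Tcal_p$, with a discrete distribution and uniformly bounded norms.
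For $1\leq p\leq 2$, the law of large numbers of Dzhenzher and Sakbaev states that $e^{A_1t/n}\cdots e^{A_nt/n}x$ tends almost surely to $e^{\Expect A_1t}x$ in the Hilbert--Schmidt norm, uniformly for $t$ in segments.
We prove this with one telescoping sum and Borel's law for coin tossing.
The proof works in every Banach space and gives convergence in the operator norm.
That stronger conclusion is already known from work of Komagorov; the present proof needs no integral equation, no Gr\"onwall inequality and no operator-valued calculus.
\end{abstract}

\maketitle
\thispagestyle{empty}

\tableofcontents

\section{Introduction}

Compositions of random semigroups describe a system whose generator is resampled many times during its evolution.
The law of large numbers (LLN) for such compositions says that, under suitable assumptions, the system follows the averaged generator.
Results of this kind go back at least to the random Trotter formula of Kurtz \cite{Kurtz}; for quantum dynamical semigroups see \cite{GOSS}.

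Dzhenzher and Sakbaev \cite{DS} considered generalized quantum channels, or pre-channels, that is, bounded operators on a Schatten class $\Tcal_p$.
Their main result \cite[Theorem~2.2]{DS} is the LLN for discrete, uniformly bounded, independent identically distributed (i.i.d.) generators, for $1\leq p\leq2$, with the error measured in the norm of $\Tcal_2$.
Their argument expands the composition into $2^n$ terms, and uses adjoint pre-channels, a Chebyshev inequality and a separate limit theorem for the mean composition.
They conjectured that the norm of $\Tcal_2$ can be replaced with that of $\Tcal_p$.

The closest earlier work is that of Komagorov \cite{Komagorov}, who proved the LLN in the operator norm for i.i.d.\ Bochner integrable generators on any Banach space.
This contains both the theorem and the conjecture of \cite{DS}.
Komagorov interpolates the composition by the solution of an integral equation, applies Gr\"onwall's inequality, integrates by parts, and concludes with Mourier's vector-valued LLN \cite{Mourier}.
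For unitary groups with bounded generators, integration by parts had been used by Burgarth, Facchi, Gramegna and Yuasa \cite[Lemma~1 and Corollary~2]{BFGY}.
Two other routes to related product formulas are known.
Emme and Hubert \cite{EH} treat products of matrices $I+A_kt/n$ by induction over the Taylor coefficients, with an Abel transform in the inductive step.
Anshelevich and Nguyen \cite[Proposition~8]{AN} work in a Banach algebra and cut the product into blocks of an intermediate length.

In this paper we give a shorter proof of the theorem of \cite{DS}, in its operator norm form.
Let $M$ be the mean generator, $h=t/n$, and $S_k=\sum_{i\leq k}(A_i-M)$.
The whole idea is the relation
\[
    e^{A_kh}(I-hS_k)=(I-hS_{k-1})e^{Mh}+o(1/n),
\]
which holds because the terms linear in $h$ cancel.
Attach the corrector $I-hS_n$, which is close to $I$, to the right end of the composition, and move it to the left.
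Every factor that it passes turns into $e^{Mh}$, it arrives as $I-hS_0=I$, and the $n$ errors add up to $o(1)$.
There is no interpolation, no induction over coefficients and no block length to choose.

Only the argument is offered as new, and its ingredients are classical.
Replacing factors one at a time is the usual proof of the Lie product formula \cite[Theorem~VIII.29]{RS}.
The corrector is a near-identity change of variables, as in the method of averaging \cite{BM}.
Moving it through the product amounts to summation by parts, so the argument is a discrete relative of those in \cite{BFGY,Komagorov}, where the error is also controlled by the largest partial sum.

In~\S\ref{s:statements} we fix the notation and state the result (Theorem~\ref{t:lln}).
In~\S\ref{s:lemmas} we prove two lemmas, one deterministic and one probabilistic.
In~\S\ref{s:proof} we combine them, and remark that the same telescoping also covers the integrable generators of \cite{Komagorov}.

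\section{Background and statements}\label{s:statements}

\subsection*{Topology}

For a real or complex Banach space $X$, let $\Lcal(X)$ be the algebra of bounded operators on $X$, with the operator norm $\norm{\cdot}$ and the identity $I$.
For $1\leq p<\infty$, let $\Tcal_p$ be the $p$-th Schatten class of a separable Hilbert space, with the norm $\norm{\cdot}_p$.
We use only that $\Tcal_p$ is a Banach space and that $\norm{y}_2\leq\norm{y}_p$ for $p\leq2$.

\subsection*{Probability}

Let $(\Omega,\mathcal F,\Pr)$ be any probability space.
We call $A\colon\Omega\to\Lcal(X)$ a \emph{discrete} random operator if there are finitely or countably many distinct operators $B_j$ such that the sets $\{A=B_j\}$ are events, and their probabilities $\pi_j$ are positive and sum to~$1$.
It is \emph{bounded by $K$} if $\norm{B_j}\leq K$ for all $j$.
In this case the series
\[
    \Expect A:=\sum_j\pi_jB_j
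\]
converges absolutely, and $\norm{\Expect A}\leq K$.

In \cite{DS} the space $\Omega$ itself is discrete, so that setting is a special case of ours.
Taken literally, it is a degenerate case: if independent copies $A_1,A_2,\ldots$ of $A$ are defined on $\Omega$, and a point $\omega$ has positive mass, then $\Pr\{\omega\}\leq(\max_j\pi_j)^n$ for all $n$, so $A$ is almost surely constant.
For this reason we require only the distribution of $A$ to be discrete.

\subsection*{Semigroups}

For $B\in\Lcal(X)$ with $\norm{B}\leq a$, the exponential series gives
\begin{equation}\label{eq:exp}
    \norm{e^B}\leq e^a,\qquad
    \norm{e^B-I}\leq ae^a,\qquad
    \norm{e^B-I-B}\leq\tfrac12a^2e^a.
\end{equation}
Given operators $A_1,A_2,\ldots$, we write
\[
    W_n(t):=e^{A_1t/n}\cdots e^{A_nt/n}.
\]

\begin{theorem}[LLN; proved in \S\ref{s:proof}]\label{t:lln}
Let $X$ be a Banach space.
Let $A\colon\Omega\to\Lcal(X)$ be a discrete random operator bounded by some $K<\infty$, and let $A_1,A_2,\ldots$ be independent copies of $A$.
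Then almost surely, for all $T>0$,
\begin{equation}\label{eq:norm}
    \lim_{n\to\infty}\sup_{|t|\leq T}\norm{W_n(t)-e^{\Expect At}}=0.
\end{equation}
In particular, if $X=\Tcal_p$ with $1\leq p\leq2$, then almost surely, for all $x\in\Tcal_p$ and $T>0$,
\begin{equation}\label{eq:sot}
    \lim_{n\to\infty}\sup_{|t|\leq T}\norm{\bigl(W_n(t)-e^{\Expect At}\bigr)x}_2=0.
\end{equation}
\end{theorem}

Assertion~\eqref{eq:sot} gives \cite[Theorem~2.2]{DS}.
Assertion~\eqref{eq:norm} also gives \cite[Conjecture~2.3]{DS}, and is a case of \cite[Corollary~2.3]{Komagorov}.

\section{Auxiliary lemmas}\label{s:lemmas}

\begin{lemma}[Corrector]\label{l:corrector}
Let $M,A_1,\ldots,A_n\in\Lcal(X)$ have norms at most $K$.
Put
\[
    S_0:=0,\qquad S_k:=\sum_{i=1}^k(A_i-M),\qquad
    \sigma_n:=\frac1n\max_{k\leq n}\norm{S_k}.
\]
Then for $|t|\leq T$
\[
    \norm{W_n(t)-e^{Mt}}\leq e^{KT}\left(\frac{K^2T^2}{n}+(2KT^2+T)\,\sigma_n\right).
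\]
\end{lemma}

\begin{proof}
Put $h:=t/n$ and
\[
    R_k:=e^{A_kh}(I-hS_k)-(I-hS_{k-1})e^{Mh}.
\]
The following sum telescopes:
\begin{equation}\label{eq:telescope}
    \sum_{k=1}^n e^{A_1h}\cdots e^{A_{k-1}h}\,R_k\,e^{M(n-k)h}
    =W_n(t)(I-hS_n)-e^{Mt}.
\end{equation}
Since $S_k-S_{k-1}=A_k-M$, we have
\begin{equation}\label{eq:cancel}
    R_k=(e^{A_kh}-I-A_kh)-(e^{Mh}-I-Mh)-(e^{A_kh}-I)hS_k+hS_{k-1}(e^{Mh}-I).
\end{equation}
So \eqref{eq:exp} with $a:=KT/n$ gives $\norm{R_k}\leq e^a(a^2+2aT\sigma_n)$.
The other factors of each summand in \eqref{eq:telescope} contribute at most $e^{(n-1)a}$.
Hence the sum has norm at most $e^{KT}(K^2T^2/n+2KT^2\sigma_n)$.
It remains to add $\norm{W_n(t)hS_n}\leq e^{KT}T\sigma_n$.
\end{proof}

The next lemma is the discrete bounded case of Mourier's theorem \cite{Mourier}.
We include its proof, which is Scheff\'e's argument \cite{Scheffe}.
The only limit theorem of probability that it uses is Borel's law: in independent trials with a common success probability, the frequency of success tends to this probability almost surely.

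\begin{lemma}[Averages]\label{l:averages}
Under the assumptions of Theorem~\ref{t:lln}, almost surely $\frac1n\sum_{k=1}^nA_k\to\Expect A$ in the operator norm.
\end{lemma}

\begin{proof}
Let $\nu_{n,j}$ be the proportion of indices $k\leq n$ with $A_k=B_j$.
Almost surely, $\sum_j\nu_{n,j}=1$ for all $n$ and, by Borel's law, $\nu_{n,j}\to\pi_j$ for all $j$.
Then
\[
    \norm{\frac1n\sum_{k=1}^nA_k-\Expect A}
    \leq K\sum_j|\nu_{n,j}-\pi_j|
    =2K\sum_j\max(\pi_j-\nu_{n,j},\,0)\to0
\]
by dominated convergence, since the $j$-th term of the last sum is at most $\pi_j$.
\end{proof}

\section{Proof of Theorem~\ref{t:lln}}\label{s:proof}

\begin{proof}[Proof of Theorem~\ref{t:lln}]
Take $M:=\Expect A$.
Almost surely $\norm{A_k}\leq K$ for all $k$ and, by Lemma~\ref{l:averages} (Averages), $S_n/n\to0$.
Fix such an outcome.
For every $\varepsilon>0$ there is $c$ such that $\norm{S_k}\leq c+\varepsilon k$ for all $k$, whence $\sigma_n\leq c/n+\varepsilon$.
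Thus $\sigma_n\to0$, and Lemma~\ref{l:corrector} (Corrector) gives~\eqref{eq:norm}.
Finally, \eqref{eq:sot} follows since $\norm{Bx}_2\leq\norm{Bx}_p\leq\norm{B}\norm{x}_p$ for $B\in\Lcal(\Tcal_p)$ and $p\leq2$.
\end{proof}

\begin{remark}[Integrable generators]
This remark is not needed for Theorem~\ref{t:lln}.
It shows that the brevity of the proof does not depend on the uniform bound $K$.
For arbitrary $U_k,V_k\in\Lcal(X)$, $1\leq k\leq n$, put
\[
    D_k:=\sum_{i\leq k}(U_i-V_i),\qquad d:=\max_{k\leq n}\norm{D_k},\qquad
    l_k:=\norm{U_k}+\norm{V_k},\qquad L:=\sum_{k\leq n}l_k.
\]
Then
\begin{equation}\label{eq:general}
    \norm{e^{U_1}\cdots e^{U_n}-e^{V_1}\cdots e^{V_n}}\leq(1+4L)e^Ld.
\end{equation}
Indeed, \eqref{eq:telescope} and \eqref{eq:cancel} remain true when $A_kh$, the $k$-th copy of $Mh$, and $hS_k$ are replaced with $U_k$, $V_k$ and $D_k$.
Since $\norm{U_k^m-V_k^m}\leq ml_k^{m-1}\norm{U_k-V_k}\leq2dml_k^{m-1}$, the difference of the first two brackets in \eqref{eq:cancel} has norm at most $2d(e^{l_k}-1)$.
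Each of the other two terms has norm at most $d(e^{l_k}-1)$, so $\norm{R_k}\leq4dl_ke^{l_k}$.
Hence the $k$-th summand in \eqref{eq:telescope} has norm at most $4dl_ke^L$.
The final corrector adds at most $de^L$, which proves~\eqref{eq:general}.

Inequality~\eqref{eq:general} is, up to constants, the estimate behind \cite[Lemma~3.4]{Komagorov}.
Let the $A_k$ be i.i.d.\ Bochner integrable copies of $A$, and take $U_k=A_kt/n$ and $V_k=\Expect At/n$ with $|t|\leq T$.
Mourier's theorem \cite{Mourier} states that the averages of i.i.d.\ Bochner integrable random elements of a Banach space converge to their mean almost surely in norm.
Applied to $\norm{A_k}$ and to $A_k$, it shows that almost surely $L$ stays bounded and $d\leq T\sigma_n\to0$.
So \eqref{eq:norm} holds in this case too, which recovers \cite[Corollary~2.3]{Komagorov}.
\end{remark}

\end{document}
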